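# The Space of Ramsey-Good Graphs: Isolated Points, Long Paths, and Prescribed Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph is $R(s,t)$-good if its clique number is below $s$ and its independence number is below $t$. Edge addition orders the $R(s,t)$-good graphs on $n$ vertices, and the isolated points of this poset are the doubly saturated graphs studied by Przybocki, Mackey, Heule, and Subercaseaux. We study the poset when $n$ is large and $s,t$ lie between $(\log n)^C$ and $n/(\log n)^C$, for an absolute constant $C$. We prove that it has $2^{(1-o(1))\binom n2}$ isolated points, and that one of its components is a single path through $2^{(1-o(1))\binom n2}$ graphs. Both exponents are asymptotically optimal. We also show that every fixed finite connected simplicial complex is realized, up to homeomorphism, by that many components.

## 1 Introduction

A natural way to explore the graphs that avoid some pattern is to start with one of them and change one edge at a time. Such an exploration can be hindered in several ways:

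- **Isolation:** no edge can be changed at all.
- **Distance:** the graph we want is reachable, but only after very many changes.
- **Topology:** the reachable graphs form a space with holes.

In this paper, we show that all three occur for Ramsey graphs over a wide range of parameters, the first two on essentially the largest possible scale.

### 1.1 Problem and results

Call a graph *$R(s,t)$-good* if it has no $s$-clique and no independent set of size $t$. Let $\mathcal P(n,s,t)$ be the set of such graphs on $n$ vertices, up to isomorphism, ordered by adding edges. Przybocki, Mackey, Heule, and Subercaseaux [9] proposed studying the connected components of this poset, and they drew its Hasse diagram for $(n,s,t)=(15,4,4)$. A graph that is a component by itself, and is neither complete nor empty, is *doubly saturated*.

Answering a question of Grinstead and Roberts [6], they proved that there are infinitely many doubly saturated graphs: they constructed one for $s=4$ and each $t\ge4$. Saigal and Parthasarathy [10] then verified a construction for $s=3$ and each odd $t\ge17$. Each family supplies one graph per value of $t$. We ask how many such graphs there can be, and what the other components can look like.

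Our three theorems share an absolute constant $C$, and they assume that

$$(\log n)^C\le s,t\le n/(\log n)^C. \tag{1}$$

**Theorem 1.** *Let $\varepsilon>0$, let $n$ be sufficiently large in terms of $\varepsilon$, and assume (1). Then there are at least $2^{(1-\varepsilon)\binom n2}$ non-isomorphic doubly saturated $R(s,t)$-good graphs on $n$ vertices.*

The exponent is optimal, since there are only $2^{\binom n2}$ graphs in all. Each end of the range (1) is also needed in some form. A doubly saturated graph has an independent set of size $t-1$, so there are at most $2^{n+\binom n2-\binom{t-1}2}$ of them, which rules out $t$ linear in $n$. For $s=t\le\frac12\log n$, there are no good graphs at all.

Next, we allow each graph two possible changes instead of none. Surprisingly, just as many graphs can then be strung together in a single line.

**Theorem 2.** *Let $\varepsilon>0$, let $n$ be sufficiently large in terms of $\varepsilon$, and assume (1). Then $\mathcal P(n,s,t)$ has a component whose Hasse diagram is a path with at least $2^{(1-\varepsilon)\binom n2}$ vertices.*

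Thus the largest diameter of a component is $2^{(1-o(1))\binom n2}$, although any two graphs differ in at most $\binom n2$ pairs.

Finally, the isolated point in Theorem 1 can be replaced by any topological type. For $\Lambda\subseteq\{0,1\}^a$, let $\mathcal F(\Lambda)$ be the set of subcubes contained in $\Lambda$, ordered by inclusion.

**Theorem 3.** *Let $\varepsilon>0$, and let $\Lambda$ be a nonempty set that induces a connected subgraph of a hypercube. Let $n$ be sufficiently large in terms of $\varepsilon$ and $\Lambda$, and assume (1). Then at least $2^{(1-\varepsilon)\binom n2}$ components of $\mathcal P(n,s,t)$ are isomorphic to $\mathcal F(\Lambda)$.*

Given a finite connected simplicial complex, let $\Lambda$ consist of the indicator vectors of its nonempty faces. The subcubes of $\Lambda$ form a cubical subdivision of the complex (see [11, Lemma 2.1]). Hence every such complex is homeomorphic to the order complex of a component.

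As a by-product, take $n=\lceil t(\log t)^{C+1}\rceil$ in Theorem 1. For large $t$ and $(\log t)^{C+1}\le s\le t$, this gives a doubly saturated graph on $n$ vertices. In that range, the existence conjecture of [9] therefore holds, and its lower bound of $2s+2t-7$ on the order is tight up to a polylogarithmic factor. Our theorems say nothing about fixed $s$.

### 1.2 Our methodology

In [9], double saturation is encoded as a Boolean formula. We go in the opposite direction and encode Boolean constraints in a Ramsey graph. A small *frame* enforces the constraints on selected pairs of vertices and prevents every other pair from changing, including the pairs of the frame itself. Section 2 builds the frame.

The constraints can only forbid monochromatic cliques, which makes it difficult to use almost all pairs as variables. In Section 3, we do so by packing the pairs into square arrays, with red constraints on rows and blue constraints on columns. In Section 4, the arrays become the digits of a counter.

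### 1.3 Related work

*Mathematical related work.* The closest work is [6, 9, 10]. The lower bound in [9] rests on Hajnal's theorem on saturated graphs [7]. Long induced paths in the hypercube are the subject of the snake-in-the-box problem [1], and Theorem 2 can be read as a snake whose complement is enforced, locally, by cliques and independent sets. Our arrays are a two-colored version of the decompositions into induced matchings due to Birk, Linial, and Meshulam [3] and Alon, Moitra, and Sudakov [2]. The use of limited independence to obtain succinct Ramsey colorings follows Naor [8].

*Computational related work.* For the solution spaces of CNF formulas, Gopalan, Kolaitis, Maneva, and Papadimitriou [5] proved exponential diameter and PSPACE-completeness, and Schnider and Weber [11] proved topological universality. Those results allow the formula to be chosen, whereas here it is determined by $n$, $s$, and $t$. Representing a computation by a clique of consistent local assignments is a standard device [4].

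### 1.4 Preliminaries

Logarithms are in base 2. We view a graph as a coloring of pairs, with edges *red* and non-edges *blue*. A *flip* recolors one pair. Any graph lying between two good graphs is good, so the edges of the Hasse diagram correspond to flips.

A *labeled component* is a maximal flip-connected set $\mathcal C$ of good graphs on a fixed set of $n$ vertices. A vertex permutation that sends one member of $\mathcal C$ into $\mathcal C$ preserves $\mathcal C$. Hence the corresponding component of $\mathcal P(n,s,t)$ is the quotient of $\mathcal C$ by its stabilizer, and it arises from at most $n!$ labeled components.

Circuits are Boolean, with fan-in at most two. We use the standard simulation of algorithms by circuits with polynomial overhead.

## 2 Encoding constraints in a Ramsey graph

A *system* on $[n]$ consists of a partial coloring of the pairs and two families of vertex sets of size at least two, called *red clauses* and *blue clauses*. Colored pairs are *fixed*, and the others are *free*. A *completion* colors the free pairs. It is a *solution* if no red clause is a red clique and no blue clause is a blue clique.

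The system has *complexity at most $x$*, where $x\ge2$ is an integer, if:

- $n\le2^x$;
- every clause, and every monochromatic clique of every completion, has at most $x$ vertices;
- circuits with at most $x$ gates, given vertices in binary, determine whether a pair is red, blue, or free, and (for each $k\le x$) whether an increasing list of $k$ vertices is a red clause or a blue clause.

**Lemma 1.** *There is an absolute integer $c$ with the following property. Suppose that a system has complexity at most $x$ and that $x^c\le s,t\le2^x$. Then we can add a set $U$ of at most $x^c(s+t)$ new vertices, and fix the colors of all pairs meeting $U$, so that in every completion:*

*(a) every red $K_s$ contains a red clause;*

*(b) if $S$ is a red clause or a fixed blue pair (possibly meeting $U$), then $U\setminus S$ contains a red clique of size $s-|S|$ that is completely joined to $S$ in red.*

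*The same statements hold with the colors exchanged and $t$ in place of $s$.*

*Proof.* Call the sets $S$ in (b) *red targets*, and define *blue targets* symmetrically. We will build cliques that represent computations recognizing targets. Some targets lie in $U$, so we must avoid circularity. We do so by defining the coloring rule first, then circuits that evaluate the rule, and only then the vertex set.

**Part 1: The coloring rule.** The set $U$ will be partitioned into fourteen *machines* $M_{i,\gamma}$, where $i\in\mathbb Z/7\mathbb Z$ and $\gamma$ is a color. We say that $M_{i,\gamma}$ *reads* $M_{j,\gamma'}$, and all its vertices, if $j-i\in\{1,2,4\}$. In addition, $M_{i,\mathrm{red}}$ reads $M_{i,\mathrm{blue}}$, and every machine reads all old vertices. We need three facts:

- No machine reads itself.
- Of two distinct machines, exactly one reads the other.
- Any two vertices are read by a common machine of each color.

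The last holds because any two residues lie in a translate of $\{1,2,4\}$.

We identify each vertex with its *name*, a nonzero string of $\ell=O(x)$ bits, also regarded as an integer. A name has a bounded number of fields, each of $x+1$ bits. The name of an old vertex records its number. The name of a new vertex records:

- its machine;
- its *unit*, a tuple $(p,k,\nu,\nu')$ of positive integers;
- a *node*, and a *cell*, which assigns bits to at most three nodes (nodes are nonnegative integers);
- a *tint* and a serial number, both positive integers.

For a name $v$ and a modulus $p$, let $\varphi_{v,p}$ assign the $j$th bit of $v$ to the node $(v\bmod p)\ell+j$, for $0\le j<\ell$. Two assignments are *consistent* if they agree on their common nodes.

Let $w$ be a vertex in a machine of color $\gamma$, with unit $(p,k,\nu,\nu')$ and cell $\varphi$.

**(R1)** If $v$ is in the same machine, then $vw$ has color $\gamma$ exactly when $v$ and $w$ have the same unit and consistent cells.

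**(R2)** If $v$ is read by the machine of $w$, then $vw$ has color $\gamma$ exactly when at least one of the following holds:

- $v$ is new and has the same tint as $w$;
- $\varphi$ is consistent with $\varphi_{v,p}$, and $v$ is old or has tint $\nu$ or $\nu'$.

These rules color every pair meeting $U$. They are evaluated by a circuit of size $x^{O(1)}$, whichever names we eventually use.

**Part 2: The new vertices.** Let $P=x^{O(1)}$ be the $(\ell x^2)$th prime. Any set of at most $x$ names is pairwise distinct modulo some prime $p\le P$, because the product of their positive differences is less than $2^{\ell x^2}$.

A *table* $T$ is a list $T_0,\dots,T_{P-1}$ of $\ell$-bit strings. Let $S(T)$ be the set of its nonzero entries. For each color $\gamma$ and each $2\le k\le x$, take a circuit $\Gamma_{\gamma,k}$ on tables that does the following. It rejects unless $|S(T)|=k$. It then uses Part 1 and the circuits of the system to test whether $S(T)$ is a target of color $\gamma$. The answer may be arbitrary if some member of $S(T)$ is not the name of a vertex.

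By padding, we may assume that all these circuits have the same number $G=x^{O(1)}$ of nodes, including inputs. Number the nodes so that bit $j$ of $T_r$ is node $r\ell+j$.

A *cell at node $g$* assigns bits to $g$ and its predecessors, obeys the gate at $g$ if there is one, and gives $g$ the value 1 if $g$ is the output. There are at most four cells at each node, and they are pairwise inconsistent. A pairwise consistent choice of one cell at every node is the same thing as an accepting computation.

Put $R=100G$. In each machine, use every unit $(p,k,\nu,\nu')$ with $p\le P$ prime, $2\le k\le x$, and $\nu,\nu'\in[R]$. Suppose that the machine is red. Split $s-k$ as evenly as possible into $G$ integers $m_g$, one per node. For each node $g$ of $\Gamma_{\mathrm{red},k}$ and each cell at $g$, create a *class* of $m_g$ vertices with this unit, node, and cell. Distribute their tints as evenly as possible over $[R]$, and give them distinct serial numbers. For blue machines, use $t-k$ and $\Gamma_{\mathrm{blue},k}$.

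The total number of classes is at most some $Z=x^{O(1)}$. All exponents so far are absolute, so we can choose $c$ such that
$$x^c\ge1000\,GR\,(Z+x).$$
Then all fields fit in the names, and $|U|\le x^c(s+t)$.

**Part 3: Proof of (b).** Let $S$ be a red target of size $k$. Choose a red machine that reads all of $S$, and a prime $p\le P$ modulo which the members of $S$ are distinct. At most two members are new, so we can choose $\nu,\nu'$ to include their tints.

Let $T$ have each $v\in S$ in position $v\bmod p$, and zeros elsewhere. The circuit $\Gamma_{\mathrm{red},k}$ accepts $T$. Take the classes of this computation in the unit $(p,k,\nu,\nu')$. By (R1), they form a red clique of size $s-k$. By (R2), this clique is completely joined to $S$ in red.

**Part 4: Proof of (a).** Let $K$ be a red clique of size $s$. It has at most $x$ old vertices. It has at most $Z$ vertices in blue machines, since their classes are blue cliques.

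Within a red machine, $K$ lies in one unit and meets at most one class per node. It therefore has at most $s/R+G$ vertices of each tint there. If $K$ meets a red machine that reads another red machine, then by (R2) it uses at most three tints in the latter, and so has at most $3(s/R+G)$ vertices there. Among the red machines meeting $K$, at most one is not read by any of the others. Since
$$x+Z+21(s/R+G)\le \frac{s}{4G},$$
some red machine $M$ contains all but at most $s/(4G)$ vertices of $K$, and no red machine meeting $K$ reads $M$.

Let $(p,k,\nu,\nu')$ be the unit containing $K\cap M$. We have $\sum_g m_g=s-k$ and $m_g>3s/(4G)$ for every $g$. So at every node, $K$ contains more than two thirds of one class, and in particular two vertices of that class with different tints. The cells of these classes form an accepting computation on a table $T$ with $|S(T)|=k$.

Suppose that $v\in K$ is read by $M$. In each of these classes, choose a vertex of $K$, with a tint different from that of $v$ if $v$ is new. By (R2), $\varphi_{v,p}$ is consistent with the entire computation. Thus $v=T_{v\bmod p}\in S(T)$. In particular, $M$ reads at most $k$ vertices of $K$.

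Any remaining vertex $w\in K\setminus M$ lies in a blue machine that reads $M$. By (R2), $w$ is joined in blue to every vertex of $M$ with the same tint. Then $K$ misses at least $\lfloor m_g/R\rfloor>Z$ vertices from each of the chosen classes, so
$$|K|<(s-k-Z)+k+Z=s.$$
Hence there is no such $w$.

Since $|K\cap M|\le s-k$, all $k$ members of $S(T)$ must be vertices of $K$. Thus $S(T)$ is both a red target and a red clique. It cannot be a fixed blue pair, so it is a red clause.

Parts 3 and 4 used only the three listed facts about reading, so they also apply with the colors exchanged. ∎

Call an old vertex *spare* if it lies in no clause and no free pair. The cliques in (b) use only new vertices, so deleting spare vertices preserves both conclusions.

**Corollary 1.** *In the setting of Lemma 1, add $U$ and delete any set of spare vertices. Then a completion is $R(s,t)$-good if and only if it is a solution, and flipping a fixed pair never gives a good graph. Consequently, every flip-connected component of the set of solutions is a labeled component of good graphs.*

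## 3 Counting doubly saturated graphs and other components

Fix $0<\varepsilon<1$. Choose an integer $d\ge5$ such that $b:=2^d$ satisfies $7d/b\le\varepsilon/4$. Choose an integer $q$ with $(1-1/q)^{2d}\ge1-\varepsilon/10$, and a power $\delta$ of $1/2$ with $4\delta\le\varepsilon/10$. These parameters do not depend on $n$.

### 3.1 Packing the pairs into arrays

Reserve $O(\log n)$ *control vertices*, to be used later. Split the other vertices into $N$ *groups* of size $q^{2d}$, leaving fewer than $q^{2d}$ vertices over. Write the vertices of group $g$ as $(g,\tau)$, where $\tau\in[q]^{2d}$ is the *type*. All pairs at leftover vertices are fixed red.

We mark each pair of groups as *red*, *blue*, or *open*. Let $h=\lceil\log^2n\rceil$. Identify the pairs of groups with distinct elements of a field of characteristic two and order between $n^2$ and $2n^2$. Take a uniformly random polynomial of degree less than $h^2$ over this field. Mark a pair red if the first $\log(1/\delta)$ bits of its value are all 0, blue if they are all 1, and open otherwise.

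Any $h^2$ marks are independent. So the expected number of sets of $h$ groups that lack a red mark or lack a blue mark is at most $2N^h(1-\delta)^{\binom h2}=o(1)$. By Markov's inequality, we can fix a polynomial for which there is no such set and at most $4\delta\binom N2$ pairs are not open. Finally, change to red every open mark involving one of the last $\lceil N/\log n\rceil$ groups. The vertices of these groups will be spare.

Now color pairs of vertices as follows.

- Between groups marked red or blue, use that color.
- Within a group, use red if the two types agree in the first $d$ coordinates, and blue otherwise.
- Between groups marked open, leave the pair free if the types differ in all $2d$ coordinates. Among the remaining pairs, use red if the types differ in each of the first $d$ coordinates, and blue otherwise.

A monochromatic clique in any completion meets fewer than $h$ groups, so it has $O(\log^2n)$ vertices.

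Consider an open pair $g<g'$ and a box $A=A_1\times\dots\times A_{2d}$, where each $A_j$ is a two-element subset of $[q]$. For $\tau\in A$, let $\bar\tau$ be the opposite corner. The $b^2$ disjoint free pairs $\{(g,\tau),(g',\bar\tau)\}$ are the *entries* of a $b\times b$ *array*. The first $d$ coordinates of $\tau$ give the row, and the last $d$ give the column.

Every free pair between groups belongs to exactly one array. For large $n$, the number $m$ of arrays therefore satisfies
$$mb^2\ge(1-4\delta-o(1))(1-1/q)^{2d}\binom n2\ge(1-\varepsilon/4)\binom n2. \tag{2}$$

Take two distinct entries of an array, indexed by $\tau$ and $\tau'$, and note that $\tau$ and $\bar\tau'$ agree exactly where $\tau$ and $\tau'$ differ. The coloring rule then shows that the four pairs between the two entries are fixed red if the entries share a row, and fixed blue otherwise.

For a nonempty set $E$ of entries, let $V(E)$ be their union. If $E$ lies in one row, then $V(E)$ is a red clique exactly when all of $E$ is red. If $E$ lies in one column, then $V(E)$ is a blue clique exactly when all of $E$ is blue. We identify the coloring of an array with its set of red entries, or equivalently with a 0–1 matrix.

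### 3.2 Storing a digit in an array

We use the following observation twice.

**Lemma 2.** *There are distinct $r$-subsets $y_0,\dots,y_{2^r-1}$ of $[2r]$ such that each $y_i\cup y_{i+1}$ has size $r+1$ and contains no other $y_j$. Hence $y_0,\ y_0\cup y_1,\ y_1,\dots$ is an induced path in $\{0,1\}^{2r}$. Membership in this path, and position on it, can be computed in time $r^{O(1)}$.*

*Proof.* List the $r$-bit words in reflected Gray code order, and append to each word its complement. A doubled word contained in $y_i\cup y_{i+1}$ is determined except at the one position where the two original words differ. ∎

Given a family $\mathcal A$ of $(b/2)$-subsets of $[b]$, call a $b\times b$ matrix *heavy* if every column contains a member of $\mathcal A$. Call it *tight* if every column is a member of $\mathcal A$. A heavy matrix has at least $b^2/2$ ones, with equality exactly when it is tight.

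**Lemma 3.** *There are a family $\mathcal A$, an odd integer $L\ge2^{b^2-7db}$, and distinct tight matrices $X_0,\dots,X_{L-1}$ with the following properties.*

*(i) All $X_j$ have the same vector of row sums $(w_1,\dots,w_b)$.*

*(ii) For each $j<L-1$, there are tight matrices $X_j=Y_1,Y_2,\dots,Y_u=X_{j+1}$, with $u\ge3$, such that each $Y_k\cup Y_{k+1}$ has $b^2/2+1$ ones and contains no heavy matrix other than $Y_k$, $Y_{k+1}$, and itself.*

*Proof.* Put $b_0=b-4d$. Place the sets $y_0,\dots,y_{b^2-1}$ of Lemma 2, with $r=2d$, on the last $4d$ points of $[b]$. For $z\subseteq[b_0]$, let $\sigma(z)$ be the sum of its elements. Define
$$\mathcal A=\{z\cup y_i:\ z\subseteq[b_0],\ |z|=b_0/2,\ i\in\{\sigma(z)-1,\sigma(z)\}\}.$$
Say that two members are *linked* if their union has size $b/2+1$ and contains no third member.

By Lemma 2, the two members with the same $z$ are linked. Next, suppose that $z'$ is obtained from $z$ by increasing one element by 1. Then $z\cup y_{\sigma(z)}$ and $z'\cup y_{\sigma(z)}$ are linked. Indeed, the $(b_0/2)$-subsets of $z\cup z'$ have distinct sums, and only the sums $\sigma(z)$ and $\sigma(z)+1$ are allowed with $y_{\sigma(z)}$. These two kinds of links connect $\mathcal A$. Changing one column at a time, we can therefore join any two tight matrices by steps of the kind required in (ii).

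We have $|\mathcal A|\ge\binom{b_0}{b_0/2}\ge2^{b-5d}$, and there are at most $(b+1)^b\le2^{(d+1)b}$ vectors of row sums. So at least $2^{b^2-(6d+1)b}$ tight matrices have the same row sums. Discard one if necessary to make their number odd. Finally, a single step changes the row sums, so $u\ge3$. ∎

Together with (2), this gives
$$L^m\ge2^{(1-\varepsilon/2)\binom n2}. \tag{3}$$

From now on, we require every array to be heavy. To do so, we make $V(E)$ a blue clause whenever $E$ lies in one column and its complement in that column contains no member of $\mathcal A$. Red clauses can express two further conditions:

- *The row bound:* row $r$ has at most $w_r$ ones, for every $r$. Use $V(E)$ for all sets $E$ of $w_r+1$ entries in row $r$.
- *Containment in a given matrix $Y$:* use the individual entries outside $Y$.

The row bound forces a heavy matrix to have exactly $b^2/2$ ones, and so does containment in a tight matrix. In either case, no entry can be flipped, and we say that the array is *pinned*.

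### 3.3 Prescribing a component

Divide the control vertices into $a$ *switches* of four vertices each. Switch $j$ has two disjoint free pairs $f_j^0$ and $f_j^1$. Its other four pairs are fixed blue, and its vertex set is a blue clause. Pairs between different switches are fixed red.

In a solution, $F_j=\{\beta:f_j^\beta\text{ is red}\}$ is nonempty, so the switches describe a subcube $F=F_1\times\dots\times F_a$ of $\{0,1\}^a$. For $\lambda\in\{0,1\}^a$, the set $V(\lambda)=\bigcup_j f_j^{\lambda_j}$ is a red clique exactly when $\lambda\in F$. Thus, making $V(\lambda)$ a red clause for every $\lambda\notin\Lambda$ imposes exactly the condition $F\subseteq\Lambda$.

We now explain why Corollary 1 applies to the two systems built below. Their colors and clauses can be recognized in time $(\log n)^{O(1)}$, with an absolute exponent, using the polynomial from Section 3.1 and tables whose size is independent of $n$. (The set $V(E)$ determines both the array and $E$.) Their clauses have size $O(\log n)$. So for large $n$, their complexity is at most $x=\lceil\log n\rceil^{c_1}$, where $c_1$ is an absolute integer.

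Set $C=cc_1+3$. Under (1), we have $x^c\le s,t\le2^x$ and $|U|=o(n/\log n)$, while there are at least $n/(2\log n)$ spare vertices. We add $U$ and delete $|U|$ spare vertices, which leaves exactly $n$ vertices.

*Proof of Theorem 3.* Let $\Lambda\subseteq\{0,1\}^a$ with $a\ge1$, and enlarge $q$ if necessary so that $q^{2d}\ge4a$. Impose $F\subseteq\Lambda$, and impose the row bound on every array. For $1\le i\le4a$, join the $i$th control vertex in red to the first $i$ types of every group, and in blue to the other types.

**Part 1: Labeled components.** Fill each array with one of $X_0,\dots,X_{L-1}$. All arrays are pinned, while $F$ may be any subcube of $\Lambda$. Inclusion of these subcubes corresponds to inclusion of red edge sets. Since $\Lambda$ is connected, Corollary 1 gives $L^m$ distinct labeled components, each isomorphic to $\mathcal F(\Lambda)$.

**Part 2: Passing to isomorphism classes.** Let $\mathcal C$ be one of these components, and let $\pi$ be a vertex permutation that preserves it. Then $\pi$ permutes the pairs whose color varies within $\mathcal C$, and all these pairs lie in switches.

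In every member of $\mathcal C$, the $i$th control vertex has red degree $in/q^{2d}+o(n)$. These degrees distinguish the control vertices, so $\pi$ fixes both ends of every varying pair. For $H\in\mathcal C$, the graphs $H$ and $\pi H$ therefore agree on the varying pairs. They also agree on all other pairs, as any two members of $\mathcal C$ do.

Thus the stabilizer acts trivially, and $\mathcal C$ yields a component of $\mathcal P(n,s,t)$ isomorphic to $\mathcal F(\Lambda)$. By (3), we obtain at least $L^m/n!\ge2^{(1-\varepsilon)\binom n2}$ such components. ∎

*Proof of Theorem 1.* Take $\Lambda$ to be a single point. The resulting good graphs are neither complete nor empty, since $n\ge s,t$. ∎

## 4 A lower bound for the diameter

We now let the switches operate the arrays. The subcube $F$ will travel back and forth along a line, and the arrays will count in a reflected Gray code with $L$ values per digit.

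*Proof of Theorem 2.* Fix all pairs between control vertices and groups to be red. Number the triples $(g,g',A)$ lexicographically by $1,\dots,m'$, where $g,g'\in[N]$ and $A$ is a box, so that $m'\le n^2$. We call these numbers *slots*. A slot is *occupied* if $g<g'$ is an open pair, in which case it holds one of the $m$ arrays.

**Part 1: The set $\Lambda$.** By Lemma 2, a hypercube of dimension $O(\log n)$ contains an induced path $p_{-2m'},\dots,p_{2m'}$, which we call the *line*. The *stations* of slot $i$ are $p_{\pm(2i-1)}$, and its *gates* are $p_{\pm2i}$.

For each $0\le j<L-1$, take the sequence $Y_1,\dots,Y_u$ from Lemma 3(ii), and allocate $u$ additional coordinates to $j$. In these coordinates, consider the $2u-1$ points
$$\{1\},\ \{1,2\},\ \dots,\ \{1,\dots,u\},\ \{2,\dots,u\},\ \dots,\ \{u\}.$$
We call them *loop $j$*. Together with the empty set, they induce a cycle of length $2u\ge6$. Label them, in order, by
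$$Y_1,\ Y_1\cup Y_2,\ Y_2,\ \dots,\ Y_{u-1}\cup Y_u,\ Y_u.$$

The set $\Lambda$ contains the line, with all additional coordinates zero. For every occupied slot $i$ and every $j$, it also contains a copy of loop $j$, attached at $p_{2i-1}$ if $j$ is even and at $p_{-(2i-1)}$ if $j$ is odd. This copy has the line coordinates of its station.

Distinct stations are non-adjacent, and distinct loops at one station use disjoint coordinates. So $\Lambda$ induces exactly the line with these cycles attached. In particular, its only subcubes are vertices and edges. The total dimension is $a=O(\log n)$. We use $a$ switches and impose $F\subseteq\Lambda$.

**Part 2: The conditions on the arrays.** Each $\lambda\in\Lambda$ places the following conditions on the array in an occupied slot $i$.

- If $\lambda$ belongs to a loop attached at a station of slot $i$, then the array is contained in the label of $\lambda$.
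- Otherwise, the array satisfies the row bound.
- In addition, the array is contained in $X_0$ if $\lambda=p_{-2i}$, and in $X_{L-1}$ if $\lambda=p_{2i}$.

For each red clause $V(E)$ expressing one of these conditions, we include the red clause $V(\lambda)\cup V(E)$. This set is a red clique exactly when $\lambda\in F$ and all of $E$ is red. Thus a solution consists of a vertex or edge $F$ of $\Lambda$, together with heavy arrays that satisfy the conditions at each point of $F$. The system has the complexity stated in Section 3.3, so Corollary 1 applies.

**Part 3: No branching occurs.** A *state* is a solution in which $F$ is a single point of the line and the array in each occupied slot $i$ is some $X_{D_i}$. We call $D_i$ the *digit* of slot $i$.

While $F$ meets the line, every array is pinned. A flip from a state must therefore enlarge $F$ to an edge, and a solution in which $F$ is an edge of the line has exactly two neighbors.

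Loop $j$ of slot $i$ can be entered at its first point only if $D_i=j$, and at its last point only if $D_i=j+1$. Within this loop, all other arrays remain pinned. Whenever $F$ contains the point labeled $Y_k$, the active array must equal $Y_k$. When $F$ is just the point labeled $Y_k\cup Y_{k+1}$, Lemma 3 allows exactly three values, which form the flip path
$$Y_k,\quad Y_k\cup Y_{k+1},\quad Y_{k+1}.$$
The subcube $F$ can extend backward only from the first value, and forward only from the last. Hence the loop provides a single unbranched path of solutions between the states with $D_i=j$ and $D_i=j+1$.

It follows that the solutions reachable from states form a subdivision of a graph on the states, with two kinds of moves:

- step along the line, provided that the gate condition at the destination holds;
- at a station of an occupied slot $i$, exchange the values $j$ and $j+1$ of $D_i$, where $j$ is even at the positive station and odd at the negative station.

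Every state has at most two moves. This is clear away from the stations of occupied slots. At the positive station of such a slot, there is at most one step toward $p_0$. Since $L$ is odd, there is exactly one other move: a step to the gate $p_{2i}$ if $D_i=L-1$, and an exchange otherwise. The negative station behaves in the same way, with $D_i=0$ as the exceptional value.

**Part 4: The counter takes every value.** We prove the following by induction on $i$. Fix arbitrary digits in the slots above $i$. Then there is a walk that:

- starts at $p_{-2i}$ with all digits in slots at most $i$ equal to $0$;
- ends at $p_{2i}$ with all these digits equal to $L-1$;
- visits every assignment of these digits, without changing the others.

For $i=0$, stay at $p_0$. If slot $i$ is unoccupied, extend the walk for $i-1$ by two steps at each end.

If slot $i$ is occupied, start at $p_{-2i}$ with $D_i=0$, take two steps inward, and follow the walk for $i-1$. Step to $p_{2i-1}$ and change $D_i$ to 1. Step back and follow the walk for $i-1$ in reverse. Then step to $p_{-(2i-1)}$, change $D_i$ to 2, and continue alternating. Since $L$ is odd, the traversal with $D_i=L-1$ is forward, and two further steps lead to $p_{2i}$. This completes the induction.

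For $i=m'$, the walk visits at least $L^m$ states, and its first state has only one move. By Part 3 and Corollary 1, its labeled component is a path with at least $L^m$ vertices.

The stabilizer can act on this path only trivially or by reversal. A reversal cannot exchange two adjacent graphs, since they have different numbers of edges. So the quotient is again a path, with at least $L^m/2$ vertices. The theorem follows from (3). ∎

The frame also transfers computational hardness.

**Corollary 2.** *Given $s$, $t$, and two $R(s,t)$-good graphs on the same vertex set, it is PSPACE-complete to decide whether they lie in the same labeled component.*

*Proof.* A sequence of flips can be guessed and checked in polynomial space. For hardness, we use the following theorem from [5]: it is PSPACE-complete to decide whether two given satisfying assignments of a 3-CNF formula are connected by single-bit changes through satisfying assignments.

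Take a system consisting only of switches, with $\Lambda$ the set of satisfying assignments. Choose a bound $x$ on its complexity that is polynomial in the size of the formula and satisfies $x^c\le2^x$. Put $s=t=x^c$. The construction in Lemma 1 then takes polynomial time. By Corollary 1, two points of $\Lambda$ give graphs in the same labeled component exactly when they are connected in $\Lambda$. ∎

## 5 Conclusion

Throughout the range (1), we determined the first-order exponents of both the number of doubly saturated graphs and the largest diameter of a component. Several questions remain:

- Do Theorems 1 and 2 hold for $s=t=K\log n$, when $K$ is a large constant? Our frame spends polylogarithmically many vertices of each clique on evaluating a circuit, so this would need a more economical construction.
- For fixed $s$ and growing $t$, can a component have diameter exponential in $n^2$? The case $s=3$ seems particularly restrictive, since a red clause could involve at most three vertices.
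- Theorem 3 realizes every finite connected simplicial complex up to homeomorphism. Which finite posets occur as components up to isomorphism?
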